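\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\Ave}{Ave}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MISE}{\mathrm{MISE}}

\title{A short proof of minimax optimality in the stochastic inversion of the exponential Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek showed that a kernel estimator recovers a Sobolev function from noisy samples of its exponential Radon transform at the minimax rate, both at a point and in $L^2$. We give a short, self-contained proof of this result. The two lower bounds come from one elementary inequality, which is evaluated at a point to give the first and integrated to give the second.
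\end{abstract}

\section{Introduction}
For a real constant $\mu$, the exponential Radon transform (ERT) of a compactly supported function $f$ on the plane is
\[
T_\mu f(\theta,s)=\int_{\mathbb{R}}e^{\mu u}f(s\theta+u\theta^\perp)\,du,
\qquad \theta\in\mathrm{S}^1,\ s\in\mathbb{R},
\]
where $\theta^\perp$ is $\theta$ turned counterclockwise through a right angle. It models emission tomography in a medium of constant attenuation, and $T_0$ is the classical Radon transform.

Inversion from exact data is well understood. Formulas of filtered backprojection (FBP) type were found by Tretiak and Metz \cite{TM} and by Hazou and Solmon \cite{HS}, and Natterer's book \cite{Nat} gives an account of the theory. For variable attenuation, Novikov \cite{Nov} obtained an inversion formula, and Rigaud and Lakhal \cite{RL} obtained Sobolev estimates.

On the statistical side, Johnstone and Silverman \cite{JS}, Cavalier \cite{Cav}, and Brenner Miguel and Steck \cite{BS} studied density estimation from Radon data. Korostel\"ev and Tsybakov \cite{KT} found the optimal rates in the regression model with $\mu=0$. Abhishek \cite{Abh} extended their result to the ERT: for functions of Sobolev smoothness $\beta>1$, a kernel estimator based on $n$ observations attains the minimax rates
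\[
n^{-\frac{2\beta-2}{2\beta+1}}\ \text{ at a point}
\qquad\text{and}\qquad
n^{-\frac{2\beta}{2\beta+3}}\ \text{ in }L^2
\]
for squared error. Abhishek and Arya \cite{AA} later treated unknown $\beta$.

Following \cite{KT}, the article \cite{Abh} proves the two lower bounds by different arguments, each resting on a quoted reduction to hypothesis testing. The pointwise argument also uses the Sobolev estimates of \cite{RL} (see Remark \ref{rem:point}). The $L^2$ argument quotes two further lemmas from \cite{KT}. One controls the fractional Sobolev norm of a sum of bumps, and the other selects, for each design, the bumps that are met by few of the observed lines.

Here we replace both arguments, and all the results they quote, by Lemma \ref{lem:main}. It exhibits a family of functions on which, at every point, no estimator improves on the zero estimator by more than a constant factor on average. The only property of the ERT it needs is that a bump of height $a$ and diameter $h$ has a transform of size $O(ah)$, carried by a set of lines of measure $O(h)$. The resulting bounds hold for every $n\ge1$. We also prove the upper bounds in full, using only Fourier inversion and Plancherel's theorem.

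The individual tools are classical, and the simplification lies in how they are combined. Averaging over signs goes back to Assouad \cite{Ass}, and obtaining a global bound from a one-dimensional subproblem at each location is the idea of Fan \cite{Fan}. Bumps, and the estimate of their integrals along chords, appear in the $L^2$ argument of \cite{Abh}, on which we also rely for our description of the proofs in \cite{KT}. Our two-point estimate is a Hellinger bound of the kind found in \cite{IH}. We derive it from the triangle and Cauchy--Schwarz inequalities, much as in \cite{DR}, together with the Jensen step from the proof of \cite[Lemma 2.6]{Tsy}. The upper bounds follow the bias--variance argument of \cite{Abh}.

Section 2 fixes the model. Section 3 computes the FBP reconstruction from exact data, and Section 4 identifies it with the mean of the estimator. Section 5 contains the upper and lower bounds. The theorems are numbered as in \cite{Abh}.

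\section{The model and basic definitions}
Fix $\beta>1$, $L>0$ and $\mu\in\mathbb{R}$, and write $\widetilde f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The class $H(\beta,L)$ consists of the real functions on $\mathbb{R}^2$ with the following two properties.

\medskip\noindent
\textbf{Support (A1):} $f$ vanishes outside the closed unit disc $D$.

\noindent
\textbf{Smoothness (A2):} $\int_{\mathbb{R}^2}(1+|\xi|^2)^\beta|\widetilde f(\xi)|^2d\xi\le L$.

\medskip\noindent
By the Cauchy--Schwarz inequality, $\int|\widetilde f|\le M:=(\pi L/(\beta-1))^{1/2}$. We therefore take $f$ to be continuous, and Fourier inversion gives
\begin{equation}\label{eq:bounded}
|f|\le M,\qquad |T_\mu f|\le 2e^{|\mu|}M.
\end{equation}

The data are the triples $(\theta_i,s_i,Y_i)$, $1\le i\le n$, where
\begin{equation}\label{eq:model}
Y_i=T_\mu f(\theta_i,s_i)+\epsilon_i .
\end{equation}
The design points $(\theta_i,s_i)$ are i.i.d.\ on $Z=\mathrm{S}^1\times[-1,1]$. The errors $\epsilon_i$ are i.i.d., independent of the design, with mean zero and variance $\sigma^2<\infty$. We write $P_f$ for the law of the data and $E_f$ for the corresponding expectation. An estimator $\hat f_n(x)$ is a measurable function of the data and of $x$.

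\begin{definition}
The mean squared error at a fixed point $x_0\in D$ and the mean integrated squared error are
\begin{align*}
\MSE(\hat f_n,f)&=E_f\big(\hat f_n(x_0)-f(x_0)\big)^2,\\
\MISE(\hat f_n,f)&=\int_D E_f\big(\hat f_n(x)-f(x)\big)^2dx .
\end{align*}
\end{definition}
\noindent Integrating over $D$, as in \cite[Lemma 1]{Abh}, amounts to setting the estimator to zero where $f$ is known to vanish.

\begin{definition}
An estimator is minimax optimal for one of these risks if its supremum risk over $H(\beta,L)$ is at most a constant, independent of $n$, times that of any other estimator.
\end{definition}

\begin{definition}
The Kullback distance $I(P,Q)$ equals $\int\log(dP/dQ)\,dP$ when $P\ll Q$, and is infinite otherwise.
\end{definition}

\noindent Throughout, constants are independent of $n$ and $f$, and
\[
\psi_n=n^{-\frac{\beta-1}{2\beta+1}},\qquad \Psi_n=n^{-\frac{\beta}{2\beta+3}} .
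\]

\section{FBP reconstruction from exact data}
For $\rho>0$ put $\tau=(\rho^{-2}+\mu^2)^{1/2}$, and define the filter
\begin{equation}\label{eq:filter}
K_\rho(s)=\frac1\pi\int_{|\mu|}^{\tau}t\cos(st)\,dt
=\frac1{2\pi}\int_{|\mu|<|t|<\tau}|t|e^{ist}dt
\end{equation}
and the filtered backprojection
\[
f_\rho(x)=\frac1{4\pi}\int_Z e^{-\mu x\cdot\theta^\perp}K_\rho(x\cdot\theta-s)\,T_\mu f(\theta,s)\,ds\,d\theta .
\]
The following formula is classical; see \cite{TM} and \cite[Section II.6]{Nat}. The series in its proof is that of the Bessel function $J_0$, but we need no facts about that function.

\begin{theorem}\label{thm:fbp}
For $f\in H(\beta,L)$ and every $x$,
\begin{equation}\label{eq:lowpass}
f_\rho(x)=\frac1{4\pi^2}\int_{|\xi|<1/\rho}e^{ix\cdot\xi}\widetilde f(\xi)\,d\xi .
\end{equation}
In particular, $f_\rho(x)\to f(x)$ as $\rho\to0$.
\end{theorem}

\begin{proof}
Insert the definitions of $T_\mu f$ and $K_\rho$, and substitute $y=s\theta+u\theta^\perp$. All integrands are bounded and all ranges of integration are compact, so Fubini's theorem gives $f_\rho(x)=\int\delta_\rho(x-y)f(y)\,dy$, where
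\[
\delta_\rho(w)=\frac1{4\pi^2}\,\mathrm{Re}\int_{|\mu|}^{\tau}\Phi_w(t,\mu)\,t\,dt,
\qquad
\Phi_w(t,\mu)=\int_{\mathrm{S}^1}e^{itw\cdot\theta-\mu w\cdot\theta^\perp}d\theta .
\]
If $\phi$ is the angle from $w$ to $\theta$, the exponent is
\[
|w|(it\cos\phi+\mu\sin\phi)=\lambda_-e^{i\phi}+\lambda_+e^{-i\phi},
\qquad \lambda_\pm=\tfrac i2|w|(t\pm\mu).
\]
Multiplying the two exponential series and integrating in $\phi$ leaves $\Phi_w(t,\mu)=2\pi\sum_{j\ge0}(\lambda_+\lambda_-)^j/(j!)^2$. This depends on $(t,\mu)$ only through $t^2-\mu^2$. Hence $\Phi_w(t,\mu)=\Phi_w(r,0)$ for $r=(t^2-\mu^2)^{1/2}$. Since $t\,dt=r\,dr$,
\[
\delta_\rho(w)=\frac1{4\pi^2}\,\mathrm{Re}\int_0^{1/\rho}\!\!\int_{\mathrm{S}^1}e^{irw\cdot\theta}d\theta\,r\,dr
=\frac1{4\pi^2}\int_{|\xi|<1/\rho}e^{iw\cdot\xi}d\xi ,
\]
the last integral being real by symmetry. Convolving with $f$ gives \eqref{eq:lowpass}. The convergence follows because $\widetilde f$ is integrable.
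\end{proof}

\section{The estimator and its asymptotic unbiasedness}
Given bandwidths $\rho_n\to0$, the estimator of \cite{Abh} is
\begin{equation}\label{eq:est}
f_n^*(x)=\frac1n\sum_{i=1}^n e^{-\mu x\cdot\theta_i^\perp}K_{\rho_n}(x\cdot\theta_i-s_i)\,Y_i,\qquad x\in D .
\end{equation}
As in \cite[Section 4]{Abh}, it is used with the uniform design, whose density on $Z$ is $1/(4\pi)$. Let $B_n(x)=E_ff_n^*(x)-f(x)$ be its bias and $V_n^2(x)$ its variance, so that
\begin{equation}\label{eq:bv}
E_f\big(f_n^*(x)-f(x)\big)^2=B_n^2(x)+V_n^2(x).
\end{equation}

\begin{theorem}\label{thm:mean}
Let the design be uniform, $f\in H(\beta,L)$ and $x\in D$. Then $E_ff_n^*(x)=f_{\rho_n}(x)$, and so $B_n(x)\to0$.
\end{theorem}

\begin{proof}
Given the design, $Y_i$ has mean $T_\mu f(\theta_i,s_i)$. The expectation of each summand in \eqref{eq:est} is therefore the integral defining $f_{\rho_n}(x)$. Now apply Theorem \ref{thm:fbp}.
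\end{proof}

\section{Minimax optimality}
We start with the upper bounds, under the uniform design. By Theorems \ref{thm:fbp} and \ref{thm:mean}, $-B_n$ is the part of $f$ with frequencies $|\xi|\ge1/\rho_n$. Combining (A2) with the Cauchy--Schwarz inequality and with Plancherel's theorem, respectively, we get
\begin{align}
B_n^2(x)&\le L\int_{|\xi|\ge1/\rho_n}|\xi|^{-2\beta}d\xi=M^2\rho_n^{2\beta-2},\label{eq:bias1}\\
\int_DB_n^2(x)\,dx&\le\int_{|\xi|\ge1/\rho_n}|\widetilde f(\xi)|^2d\xi\le L\rho_n^{2\beta}.\label{eq:bias2}
\end{align}

\begin{lemma}\label{lem:var}
Under the uniform design, $V_n^2(x)\le C/(n\rho_n^3)$ for all $x\in D$ and $f\in H(\beta,L)$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounded}, the second moment of $Y_i$ given the design is at most $S=4e^{2|\mu|}M^2+\sigma^2$. Bound the variance of each summand in \eqref{eq:est} by its second moment, and apply Plancherel's theorem to \eqref{eq:filter}:
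\[
V_n^2(x)\le\frac{e^{2|\mu|}S}{2n}\int_{\mathbb{R}}K_{\rho_n}^2(s)\,ds
\le\frac{e^{2|\mu|}S}{6\pi n}\,(\rho_n^{-2}+\mu^2)^{3/2}.
\]
The claim follows because the sequence $\rho_n$ is bounded.
\end{proof}

\begin{theorem}\label{thm:up1}
Let the design be uniform, $x_0\in D$, and $\rho_n=\alpha_1n^{-1/(2\beta+1)}$ with any $\alpha_1>0$. There is a constant $C_0$ such that, for all $n\ge1$,
\[
\sup_{f\in H(\beta,L)}\MSE(f_n^*,f)\le C_0\psi_n^2 .
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:bv}, \eqref{eq:bias1} and Lemma \ref{lem:var}. Both $\rho_n^{2\beta-2}$ and $1/(n\rho_n^3)$ are constant multiples of $\psi_n^2$.
\end{proof}

\begin{theorem}\label{thm:up2}
Let the design be uniform and $\rho_n=\alpha_2n^{-1/(2\beta+3)}$ with any $\alpha_2>0$. There is a constant $C_1$ such that, for all $n\ge1$,
\[
\sup_{f\in H(\beta,L)}\MISE(f_n^*,f)\le C_1\Psi_n^2 .
\]
\end{theorem}

\begin{proof}
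Integrate \eqref{eq:bv} over $D$, and use \eqref{eq:bias2} and Lemma \ref{lem:var}. Both $\rho_n^{2\beta}$ and $1/(n\rho_n^3)$ are constant multiples of $\Psi_n^2$.
\end{proof}

For the lower bounds the design need not be uniform. We impose on the model \eqref{eq:model} the two conditions used in \cite{Abh}.

\medskip\noindent
\textbf{Noise (B1):} Let $G_v$ be the law of $\epsilon_1+v$. There are $I_0,v_0>0$ such that $I(G_0,G_v)\le I_0v^2$ whenever $|v|\le v_0$.

\noindent
\textbf{Design (B2):} There is a constant $C_*$ such that, for all measurable $g\ge0$,
\[
E\sum_{i=1}^ng(\theta_i,s_i)\le C_*\,n\int_Zg(\theta,s)\,ds\,d\theta .
\]
The factor $n$ is omitted in \cite[(14)]{Abh} but is present when the condition is applied in \cite[(15)]{Abh}. Including it only weakens the assumption. The uniform design satisfies (B2) with $C_*=1/(4\pi)$.

\medskip
Fix a smooth function $\eta$ supported in $\{|x|<1/2\}$, with $0\le\eta\le1$ and $\eta(0)=1$. Fix also an integer $N\ge\beta/2$, and choose $A>0$ so small that
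\begin{equation}\label{eq:A}
4\pi^2A^2\|(1-\Delta)^N\eta\|_2^2\le L,\qquad 2e^{|\mu|}A\le v_0,
\end{equation}
where $\Delta$ is the Laplacian. Put $\kappa=2\pi C_*I_0v_0^2$. Given a point $z$, a width $h>0$ and an integer $m\ge1$, form an $m\times m$ array of bumps and attach a sign $b_k=\pm1$ to each:
\[
g_k(x)=\frac{Ah^{\beta-1}}{m}\,\eta\Big(\frac{x-z}{h}-k\Big),\qquad
f_b=\sum_{k\in\{0,\dots,m-1\}^2}b_kg_k .
\]
We write $\Ave_b$ for the average over all choices of signs.

\begin{lemma}\label{lem:main}
Assume (B1) and (B2), and suppose that
\begin{equation}\label{eq:cond}
|z|+2mh\le1,\qquad nh^{2\beta+1}\le m^2 .
\end{equation}
Then every $f_b$ belongs to $H(\beta,L)$, and for every estimator $\hat f_n$ and every $x\in D$,
\begin{equation}\label{eq:main}
\Ave_b\,E_{f_b}\big(\hat f_n(x)-f_b(x)\big)^2\ \ge\ e^{-\kappa}\sum_kg_k(x)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The bump $g_k$ is supported in the open disc $D_k$ with center $z+hk$ and diameter $h$. These discs are disjoint, and they lie in $D$ by \eqref{eq:cond}. Since $h\le1$, we have $(1+|\xi|^2)^\beta\le h^{-2\beta}(1+h^2|\xi|^2)^{2N}$. A differential operator does not enlarge supports, so Plancherel's theorem and a change of scale give
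\begin{align*}
\int(1+|\xi|^2)^\beta|\widetilde f_b(\xi)|^2d\xi
&\le4\pi^2h^{-2\beta}\sum_k\|(1-h^2\Delta)^Ng_k\|_2^2\\
&=4\pi^2A^2\|(1-\Delta)^N\eta\|_2^2\le L .
\end{align*}
Thus $f_b\in H(\beta,L)$.

Now fix $k$, and let $b'$ be $b$ with its $k$th sign reversed, so that $f_b-f_{b'}=\pm2g_k$. A chord of $D_k$ has length at most $h$, and the weight in $T_\mu$ is at most $e^{|\mu|}$ on $D$. By \eqref{eq:A},
\begin{equation}\label{eq:chord}
|2T_\mu g_k|\le v_0h^\beta/m\le v_0 .
\end{equation}
Moreover, $T_\mu g_k$ vanishes outside the set $\{|s-(z+hk)\cdot\theta|<h/2\}$, which has measure $2\pi h$. The design has the same law under $P=P_{f_b}$ and $Q=P_{f_{b'}}$, and given the design the $Y_i$ are independent, so their Kullback distances add. Hence (B1), (B2) and \eqref{eq:cond} give
\begin{equation}\label{eq:KL}
I(P,Q)\le I_0\,E\sum_{i=1}^n\big(2T_\mu g_k(\theta_i,s_i)\big)^2
\le I_0C_*n\cdot2\pi h\cdot\frac{v_0^2h^{2\beta}}{m^2}\le\kappa .
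\end{equation}

Let $p,q$ be the densities of $P,Q$ with respect to $\nu=P+Q$. By Jensen's inequality,
\[
\int\sqrt{pq}\,d\nu=\int e^{-\frac12\log(p/q)}\,dP\ge e^{-\kappa/2}.
\]
Write $R_b=E_{f_b}(\hat f_n(x)-f_b(x))^2$. Multiply the triangle inequality
\[
2g_k(x)\le|\hat f_n(x)-f_b(x)|+|\hat f_n(x)-f_{b'}(x)|
\]
by $\sqrt{pq}$, integrate against $\nu$, and apply the Cauchy--Schwarz inequality to each term on the right. This yields
\[
2e^{-\kappa/2}g_k(x)\le\sqrt{R_b}+\sqrt{R_{b'}}\le\sqrt{2(R_b+R_{b'})} .
\]
Square and average over $b$. Since $b\mapsto b'$ is a bijection, $\Ave_bR_b\ge e^{-\kappa}g_k(x)^2$. This holds for every $k$, and at most one of the numbers $g_k(x)$ is nonzero, so \eqref{eq:main} follows.
\end{proof}

A supremum over $H(\beta,L)$ is at least the average over the $f_b$. It therefore only remains to choose $z$, $m$ and $h$.

\begin{theorem}\label{thm:low1}
Assume (B1) and (B2), and let $|x_0|<1$. There is $c_0>0$ such that, for all $n\ge1$,
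\[
\inf_{\hat f_n}\ \sup_{f\in H(\beta,L)}\MSE(\hat f_n,f)\ge c_0\psi_n^2 .
\]
\end{theorem}

\begin{proof}
Take $z=x_0$, $m=1$ and $h=\frac12(1-|x_0|)\,n^{-1/(2\beta+1)}$. Then \eqref{eq:cond} holds. At $x=x_0$ the right side of \eqref{eq:main} is $e^{-\kappa}A^2h^{2\beta-2}$, a positive constant times $\psi_n^2$.
\end{proof}

\begin{remark}\label{rem:point}
By Theorems \ref{thm:up1} and \ref{thm:low1}, under (B1) and the uniform design $f_n^*$ is minimax optimal at every interior point, with rate $\psi_n^2$. The condition $|x_0|<1$ is not written in \cite{Abh}, but it is necessary: every $f\in H(\beta,L)$ vanishes on the unit circle, so the minimax risk there is zero.

Estimate \eqref{eq:KL} also repairs a step in the proof of Theorem 5 in the arXiv text of \cite{Abh}. There the Kullback distance for a single bump $g$ is bounded by a multiple of $n\|g\|_2^2$, and $\|g\|_2^2$ is taken to be of order $h^{2\beta+1}$. Its order is in fact $h^{2\beta}$. The missing factor $h$ comes from the measure of the set of lines that meet the bump.
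\end{remark}

\begin{theorem}\label{thm:low2}
Assume (B1) and (B2). There is $c_1>0$ such that, for all $n\ge1$,
\[
\inf_{\hat f_n}\ \sup_{f\in H(\beta,L)}\MISE(\hat f_n,f)\ge c_1\Psi_n^2 .
\]
\end{theorem}

\begin{proof}
Take $z=0$, $m=\lceil n^{1/(2\beta+3)}\rceil$ and $h=1/(2m)$. Then \eqref{eq:cond} holds, because $n\le m^{2\beta+3}$. Integrate \eqref{eq:main} over $D$. The right side becomes $e^{-\kappa}A^2\|\eta\|_2^2\,h^{2\beta}$, and $h\ge\frac14n^{-1/(2\beta+3)}$.
\end{proof}

\begin{remark}
By Theorems \ref{thm:up2} and \ref{thm:low2}, under (B1) and the uniform design $f_n^*$ is minimax optimal for the integrated risk, with rate $\Psi_n^2$. This completes the proof of the result of \cite{Abh}.
\end{remark}

\begin{remark}
The selection lemma of \cite{KT} applies to any design, but nothing is lost by avoiding it, since Theorem \ref{thm:low2} also holds without (B2). Let $\kappa_k$ be the second expression in \eqref{eq:KL}. Without (B2), the proof of Lemma \ref{lem:main} gives \eqref{eq:main} with right side $\sum_ke^{-\kappa_k}g_k(x)^2$. A line meets at most two discs in each column or at most two in each row, hence at most $2m$ in all. With $m$ and $h$ as in the last proof, \eqref{eq:chord} shows that the mean of the $\kappa_k$ is at most $2I_0v_0^2\,nh^{2\beta}/m^3\le2I_0v_0^2$. Integrating over $D$ and using the convexity of $e^{-t}$ gives the claim.
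\end{remark}

\end{document}
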